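# On the Generalization Ability of Masked Pretraining without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pre-training fits the marginal law of each hidden token. Existing guarantees for its downstream performance assume a model of the data or a network that nearly attains the optimal loss. We prove a generalization bound that assumes neither. It holds for every distribution on $K$ tokens from an alphabet of size $A$, every binary label, every masking ratio and every predictor.

Suppose that attaching a module of polynomial size cannot lower the pre-training loss by more than $\delta$. Then a closed-form linear probe on products of $k$ predictions matches every small classifier that reads $k$ random tokens, up to a label-free Rademacher term and
$$O\Big(\sqrt{k\delta+k^2\log A/m}\Big),$$
where $m$ is the smaller of the numbers of visible and masked tokens. Empirical risk minimizers have small $\delta$ at most model sizes, however far they are from the Bayes loss. The threshold $k^2\log A\asymp m$ is sharp at constant masking ratios: beyond it, a Bayes-optimal encoder can be independent of the label. Finally, for every distribution, we bound the number of labels that the probe needs by the minimax label complexity of tasks readable from polynomially more tokens.

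## 1 Introduction

Masked pre-training hides part of an input and trains a network to predict each hidden token [9, 13]. The resulting features often support classification from few labels. This is not obvious from the objective, which involves no labels and never scores the joint law of the hidden tokens. Moreover, a trained network need not be close to the Bayes loss.

Deng, Hong, Zhou and Mahdavi [8] bound the downstream risk through a transferability inequality and a representation-induced Rademacher complexity. Their bound leaves three issues open. First, it contains the downstream excess risk of the *optimal* pre-trained encoder, which they do not analyze because they make no distributional assumption. This term decides whether the objective learns anything useful. Second, their application to masked autoencoders assumes that some network reconstructs the data perfectly. Third, the bound contains the total variation distance between masked and complete inputs, whose supports can be disjoint.

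The third issue disappears if downstream inputs are masked too. We show that the first two can be resolved without assumptions on the distribution. The benchmark is a classifier that sees $k$ random tokens, so $k$ measures how redundantly the input encodes the label.

**Contributions.**

- **(Theory)** We bound the downstream risk of an arbitrary masked predictor at an arbitrary fixed masking ratio (Theorem 1). The excess pre-training risk is replaced by the improvement available from a small extension of the same predictor.
- **(Sharpness)** At a constant masking ratio, every optimal encoder retains every $k$-token task when $k\ll\sqrt{K/\log A}$. This fails completely when $k\gg\sqrt{K/\log A}$ (Theorem 2).
- **(Applications)** We control the Rademacher term by the label complexity of a learner that knows the input distribution (Theorem 3). This gives an end-to-end guarantee for empirical risk minimization with polynomially many unlabeled samples (Theorem 4).

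## 2 Additional Related Works

**Theory of Masked Pre-training.** Lee et al. [14] assume that the visible and hidden parts are approximately independent given the label and latent variables. Ge et al. [10] assume a well-specified latent variable model, and Wang [21] assumes compatibility between token prediction and the downstream Bayes rule. Zhang et al. [23, 24] relate masking to contrastive learning, whose spectral analysis assumes that the model class contains a minimizer of the population loss [12]. Cai and Shi [6] study which features of the joint law masked prediction can identify.

The closest result in spirit is that of Tosh, Krishnamurthy and Hsu [19], who need only redundancy of the label across two views. Their contrastive objective learns the joint law of the views, and their bounds require it to be learned accurately. Our objective learns only marginals, and we do not require accuracy.

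**Loss Minimization and Information Arguments.** Błasiok et al. [4] observed that at most sizes a network cannot be improved by a small addition, and deduced multicalibration. Turning a distinguisher into a better next-token predictor appears in [1, 7, 20]. The pinning lemma makes tokens nearly independent after conditioning on a *random* number of others [16, 17], and is used for parallel sampling in [2]. Our Lemma 4 and Theorem 4 build on these ideas.

Pinning does not apply at a fixed masking ratio. For a random Reed–Solomon codeword of dimension $t+1$, any two hidden tokens determine each other given $t$ visible ones. Our main lemma avoids conditional independence. It treats the visible tokens as a training sample and adapts information-theoretic generalization bounds [18, 22].

Theorem 3 compares with fixed-distribution learning [3]. Its proof combines the exponential mechanism [15] with shared randomness, as in work on replicability [5].

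## 3 A Formal Framework

Let $(X,Y)\in\Sigma^K\times\{0,1\}$ have an arbitrary law, with $|\Sigma|=A\ge2$. Unlabeled and labeled inputs have the same distribution. Logarithms are natural, and $C$ denotes a universal constant that may change between lines.

**Unsupervised pre-training.** Let $\pi$ be an independent uniform permutation of $[K]$. The $j$-th *token* is $T_j=(\pi_j,X_{\pi_j})$, and the visible set is $Z=\{T_1,\dots,T_t\}$. We call its set of positions the *mask*. A *predictor* $q$ maps a visible set $z$ to distributions $q(\cdot\mid z,i)$ on $\Sigma$, one for each hidden position $i$. It may be any encoder followed by any decoder. Its loss, assumed finite, is
$$\mathcal L_t(q)=\mathbb E\big[-\log q(X_{\pi_{t+1}}\mid Z,\pi_{t+1})\big].$$

Put $m=\min(t,K-t)$ and fix $1\le k\le m/2$. The *completed tokens* are $\tilde T_j=(\pi_{t+j},\tilde X_j)$ for $j\le k$, where the $\tilde X_j$ are drawn independently from $q(\cdot\mid Z,\pi_{t+j})$.

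**Supervised fine-tuning.** Draw $k$ distinct positions $J=(i_1,\dots,i_k)$ uniformly. Give each downstream input an independent uniform mask of size $t$ disjoint from $J$, and represent it by
$$\mu_z(w)=\prod_{j=1}^k q(w_j\mid z,i_j),\qquad w\in\Sigma^k .$$
The heads are linear: $f_\theta(z)=\langle\theta,\mu_z\rangle$ with $\theta\in[0,1]^{\Sigma^k}$. The risk $\mathcal R(f)=\mathbb E|f(Z)-Y|$ is the error of predicting $1$ with probability $f(Z)$.

Given $n$ labeled examples, an empirical risk minimizer $\hat f$ is
$$\hat\theta(w)=\mathbf 1\Big\{\sum_{l=1}^n(2Y_l-1)\,\mu_{Z_l}(w)>0\Big\}.$$
To classify $z$, sample $w\sim\mu_z$ and output $\hat\theta(w)$. Evaluating $\hat\theta(w)$ takes $O(nk)$ operations.

**Benchmark.** A *$k$-token classifier* is a function $c$ from $k$-tuples of tokens to $[0,1]$. Its risk is $\mathcal R(c)=\mathbb E|c(T_1,\dots,T_k)-Y|$.

Size means the number of gates in a circuit with real constants, arithmetic operations and comparisons. Fix a size bound $\Gamma\ge1$ for $c$, and put $s=(KAn\Gamma)^{c_0}$ for a sufficiently large universal integer $c_0$.

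## 4 On the Utility of Masked Pre-training

The bound uses three notions, none of which involves labels.

**Definition 1 (Extension gaps).** An *$s$-extension* of $q$ is a predictor computed with one call to $q$ and at most $s$ further gates. Set
$$\delta(q)=\mathcal L_t(q)-\inf_{s\text{-extensions }q'}\mathcal L_t(q'),\qquad
\delta^+(q)=\mathcal L_t(q)-\inf_{2s\text{-extensions }q'}\mathcal L_{t+k}(q').$$

An extension may discard $k$ visible tokens, so $0\le\delta\le\delta^+$. The gap $\delta$ is at most the excess loss over the Bayes predictor. It can be much smaller, because it measures only the return on a modest increase in size.

**Definition 2 (Mask sensitivity).** Let $b(q)=I(\tilde X_1;Z\mid X,\pi_{t+1})$. This is the mean KL divergence of a prediction from its average over masks of the same input. Always $b(q)\le\log A$.

**Definition 3 (Representation-induced Rademacher complexity, after [8]).** With independent uniform signs $\sigma_l$, and averaging also over $J$ and the inputs,
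$$\mathfrak R_n(q)=\mathbb E\sup_\theta\frac1n\sum_l\sigma_lf_\theta(Z_l)=\frac1{2n}\,\mathbb E\Big\|\sum_l\sigma_l\mu_{Z_l}\Big\|_1 .$$

**Theorem 1.** *For every distribution, every predictor $q$ and every $k$-token classifier $c$ of size at most $\Gamma$,*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(c)+C\sqrt{k\,\delta(q)+\frac{k^2b(q)+k}{m}}+2\,\mathfrak R_n(q).$$

The theorem rests on a transferability inequality. Write
$$\bar c(X)=\mathbb E[c(T_1,\dots,T_k)\mid X],\qquad c_q(Z)=\mathbb E[c(\tilde T_1,\dots,\tilde T_k)\mid Z].$$

**Lemma 1 (Transferability).** *In the same setting, let $\Lambda=\delta(q)+(k\,b(q)+1)/m$. Then*
$$\mathbb E|c_q(Z)-\bar c(X)|\le C\sqrt{k\Lambda}.$$

Both proofs are in Appendix B. The lemma says that, on a typical input, the classifier responds to independent samples from the model as it does to real tokens.

Because $\Gamma$ is arbitrary, replacing $\delta$ by the excess loss over Bayes gives a bound against the best $k$-token classifier of any size. In the language of [8], the transfer exponent is $1/2$ and the constant is $O(\sqrt k)$. The term left unanalyzed there, measured against this benchmark, is $O(k\sqrt{\log A/m})$ for every distribution. For predictors with $b(q)=O(1/k)$, the theorem even allows $k$ to be a small constant fraction of $m$.

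**Theorem 2 (Sharpness).**

1. *Let $K\ge4$ be even, $A=2^D$ with $1\le D<K$, and $k\ge2$. There is a distribution with a uniform label for which some $k$-token classifier satisfies*
$$\mathcal R(c)\le\frac{K}{k(k-1)D}+\frac1{K-3},$$
*while, for every mask, the array of Bayes-optimal predictions is independent of $Y$.*
2. *For $A=2$ and $\gamma\in(0,1)$, there is a distribution with a uniform label for which some $k$-token classifier has $\mathcal R(c)\le e^{-k\gamma^2/2}$, while a constant predictor has $\delta\le\gamma^2$ and $b=0$.*

The proof is in Appendix C. In part 1, the encoder that outputs the mask and the Bayes predictions minimizes the pre-training loss. Yet every head on top of it has error $1/2$. The threshold $k^2\log A\asymp K$ is therefore a property of the objective and not of our choice of head. Part 2 shows that the factor $k$ in front of $\delta$ is also necessary.

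## 5 The Power of Masked Pre-training

Retaining the label is useful only if few labeled examples suffice to read it. We now bound the Rademacher term and then instantiate the predictor.

### 5.1 Label complexity

**The setting.** Consider learners that know the law of $X$, receive $n_0$ labeled examples and see unmasked inputs. Let $\mathfrak M(n_0,k')$ be their minimax expected excess error over the best $k'$-token classifier of any size. The worst case is over all conditional laws of $Y$ given $X$. No pre-training method can beat this value, whatever its supply of unlabeled data.

**Generalization bound.**

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and $n_0\ge1$. Suppose that*
$$Ct(k\log A)^2\varepsilon^{-9}\le k'\le K,\qquad \mathfrak M(n_0,k')<\varepsilon^2/30,\qquad n\ge8n_0/\varepsilon^2. \tag{1}$$
*Then every predictor satisfies $\mathfrak R_n(q)\le\varepsilon+\sqrt{k\,\delta^+(q)}$.*

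The proof is in Appendix D. It shows that if a predictor is hard to improve and has large Rademacher complexity, then the distribution supports many $k'$-token tasks that no learner can solve with few labels.

### 5.2 Pre-training by empirical risk minimization

**The setting.** Let $\varepsilon\in(0,1/2]$, $H=\lceil k\log A/\varepsilon^2\rceil$ and $\alpha=\varepsilon^2/k$. Draw $j$ uniformly from $\{H,\dots,2H-1\}$. Consider the predictors $(1-\alpha)q+\alpha/A$, where $q$ has size at most $3js$. Let $\hat q$ minimize over this class, to within $\alpha$, the empirical masked loss on $N$ unlabeled inputs.

**Generalization bound.**

**Theorem 4.** *There is $N=\mathrm{poly}(K,A,n,\Gamma,1/\varepsilon)$ such that the following hold for every distribution and every $k$-token classifier $c$ of size at most $\Gamma$.*

1. *For any fixed $t$ with $m\ge kH$,*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(c)+C\varepsilon+2\,\mathbb E\,\mathfrak R_n(\hat q).$$
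2. *If we take $t=jk$, and (1) holds with $2kH$ in place of $t$, then*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(c)+C\varepsilon.$$

The proof is in Appendix E. In part 2 the size of the benchmark classifier affects only the number of unlabeled samples.

The saving in labels can be unbounded. Let $A$ be even, $K=\lceil\log^7A\rceil$ and $X_i=(a_i,Y\oplus F_i(a_i))$. Here $Y$ is uniform, the $a_i$ are independent and uniform in $[A/2]$, and the $F_i$ are unknown random Boolean functions. One token determines $Y$. A supervised learner can only guess unless some test value $a_i$ occurred at position $i$ in training, so it needs $\Omega(A/K)$ labels.

On the other hand, the Efron–Stein inequality shows that the mean output of any $k'$-token classifier has standard deviation at most $k'/\sqrt K$ within each class. A learner that knows the distribution can take a majority vote in each class, so $\mathfrak M(n_0,k')\le C/\sqrt{n_0}+k'/\sqrt K$. For fixed $\varepsilon$ and $k=1$, we may take $k'=O(\log^3A)$. For large $A$, Theorem 4 then gives error $O(\varepsilon)$ with a number of labels independent of $A$.

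## 6 Conclusion

Masked pre-training transfers on every distribution, without realizability, up to a sharp square-root threshold on the number of tokens that reveal the label.

The results have limits. They concern cross-entropy on discrete tokens and masked downstream inputs. The probe is linear in products of predictions rather than in a hidden layer. We do not address the cost of minimizing the pre-training loss. Finally, Theorem 3 compares $k$-token tasks with the larger family of $k'$-token tasks, and we do not know the smallest possible $k'$.

# Appendix

**Organization.** Appendix A collects standard tools. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4, respectively.

The extensions constructed below use a random seed that is independent of the data. Once the seed is fixed, sampling positions or symbols takes polynomially many comparisons and additions. Each seed therefore gives an extension in the sense of Definition 1, and the improvement averaged over seeds is at most the corresponding gap.

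## A Basic Inequalities

**Proposition 1.** *For distributions $p,u$ on a finite set and any function $\psi$,*
$$|\mathbb E_p\psi-\mathbb E_u\psi|^2\le2\,\mathrm{KL}(p\|u)\,(\mathbb E_p\psi^2+\mathbb E_u\psi^2).$$

*Proof.* Write $p-u=(\sqrt p-\sqrt u)(\sqrt p+\sqrt u)$. Apply Cauchy–Schwarz and $\sum(\sqrt p-\sqrt u)^2\le\mathrm{KL}(p\|u)$. ∎

**Proposition 2.** *Let $F$ map the $l$-subsets of a $t$-element set to $[0,1]$. Order the set uniformly, and let $U_r$ be the average of $F$ over $l$-subsets of the first $r$ elements. Then $(U_r)_{l\le r\le t}$ is a reverse martingale, and $\mathbb E(U_r-U_t)^2\le l/(2r)$.*

*Proof.* The first claim follows from symmetry. For the second, draw $\lfloor r/l\rfloor$ independent uniform $l$-subsets and pad their union uniformly to a set $S$ of size $r$. Then $S$ is uniform, and given $S$ each subset is uniform within it. Hence $U_r$ has the law of the conditional expectation, given $S$, of the average of $F$ over these subsets. Its variance is at most $1/(4\lfloor r/l\rfloor)\le l/(2r)$. ∎

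**Proposition 3.** *Let $G_w$ be independent standard Gumbel variables. For a positive probability vector $p$, let $\kappa(p)=\arg\max_w(\log p_w+G_w)$. Then $\kappa(p)\sim p$, and $\Pr(\kappa(p)\ne\kappa(p'))\le2\,\mathrm{TV}(p,p')$.*

*Proof.* The variables $e^{-G_w}$ are standard exponential, so
$$\Pr(\kappa(p)=\kappa(p')=w)=\Big(\sum_v\max\Big\{\frac{p_v}{p_w},\frac{p'_v}{p'_w}\Big\}\Big)^{-1}\ge\frac{\min(p_w,p'_w)}{1+\mathrm{TV}(p,p')}.$$
Taking $p'=p$ gives the first claim. Summing over $w$ gives the second. ∎

## B Proof of Main Generalization Theorem

**Roadmap.** We replace the visible tokens fed to $c$ by completed tokens, one at a time. A completed token behaves like a true hidden token, since otherwise an extension would lower the loss (Lemma 2). A true hidden token behaves like a visible token, since the earlier completions carry little information about the mask (Lemma 3). Both errors scale with the standard deviation of the step. We then show that the squared steps have bounded total expectation.

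### B.1 Two comparison lemmas

**Lemma 2.** *Let $\psi(z,\tau)\in[-1,1]$ be computed from $z$, the predictions $q(z)$, a token $\tau$ and an independent seed, using $\mathrm{poly}(K,A,\Gamma)$ gates. Then*
$$|\mathbb E\psi(Z,T_{t+1})-\mathbb E\psi(Z,\tilde T_1)|\le2\sqrt{\delta\,\mathbb E\psi(Z,T_{t+1})^2}+4\delta .$$

*Proof.* Let $\Delta$ be the difference inside the absolute value and $y=\mathbb E\psi(Z,T_{t+1})^2$. For $|\eta|\le1/2$, consider the extension
$$q'(a\mid z,i)\propto q(a\mid z,i)\big(1+\eta\,\psi(z,(i,a))\big).$$
Use $\log(1+u)\ge u-u^2$ for the numerator and $\log(1+u)\le u$ for the normalizer. This gives $\delta\ge\eta\Delta-\eta^2y$. Choose $\eta$ with the sign of $\Delta$ and $|\eta|=\min(1/2,\sqrt{\delta/y})$, passing to a limit in degenerate cases. ∎

Put $m'=\lfloor m/2\rfloor$, and let $r$ be independent and uniform in $\{t-m',\dots,t-1\}$. Note that $r\ge t/2\ge k$. Let $\xi\in\{\pm1\}$ be generated from the set $Z$ with fresh randomness.

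**Lemma 3.** *Fix $j\le k$. Let $\psi$ be a function of one token that may also depend on $(r,T_1,\dots,T_r,\tilde T_1,\dots,\tilde T_{j-1},\xi)$. Then*
$$|\mathbb E\psi(T_{t+j})-\mathbb E\psi(T_{r+1})|^2\le C\,\frac{kb+1}{m}\,\big(\mathbb E\psi(T_{t+j})^2+\mathbb E\psi(T_{r+1})^2\big).$$

*Proof.* Let $W=(\xi,\tilde X_1,\dots,\tilde X_{j-1})$ and $\mathcal C=(X,\pi_{t+1},\dots,\pi_{t+j-1})$. Let $\bar q(\cdot\mid x,i)$ be the law of $\tilde X_1$ given $X=x$ and $\pi_{t+1}=i$.

Given $(Z,\mathcal C)$, the completed symbols are independent. Mutual information is at most the mean KL divergence from any $\mathcal C$-measurable reference law. With the reference $\prod_{l<j}\bar q(\cdot\mid X,\pi_{t+l})$, each symbol contributes $b$. The sign contributes at most $\log2$. Hence
$$I(W;\pi_1,\dots,\pi_t\mid\mathcal C)=I(W;Z\mid\mathcal C)\le kb+1 .$$

Condition on $(r,\mathcal C,W,\pi_1,\dots,\pi_r)$. This fixes $\psi$ as a function of the position of its argument. Let $p$ and $p'$ be the conditional laws of $\pi_{r+1}$ and $\pi_{t+j}$, and let $u$ be uniform on the positions not yet specified. Without $W$, the law of $\pi_{r+1}$ would be $u$. The chain rule therefore gives
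$$\mathbb E\,\mathrm{KL}(p\|u)\le(kb+1)/m'.$$

By symmetry, each of $\pi_{r+1},\dots,\pi_t$ has conditional law $p$, and each of $\pi_{t+j},\dots,\pi_K$ has conditional law $p'$. Together they list all unspecified positions, so
$$u=\lambda p+(1-\lambda)p',\qquad \lambda=\frac{t-r}{(t-r)+(K-t-j+1)}\le\frac12 .$$
It follows that $|\mathbb E_p\psi-\mathbb E_{p'}\psi|\le2|\mathbb E_p\psi-\mathbb E_u\psi|$ and $\mathbb E_u\psi^2\le\mathbb E_p\psi^2+\mathbb E_{p'}\psi^2$. Apply Proposition 1, and then Cauchy–Schwarz over the conditioning. ∎

### B.2 Proof of Lemma 1

We may assume $k\Lambda\le1$. We may also replace $c$ by its average over orderings of its arguments. This changes neither $\bar c$ nor $c_q$, and evaluating the original circuit in a random order gives an unbiased estimate.

Let $c_0(Z)$ be the average of $c$ over $k$-subsets of $Z$. By Proposition 2,
$$\mathbb E|c_0(Z)-\bar c(X)|\le\sqrt{k/(2t)}. \tag{2}$$
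Estimate $c_q(Z)$ and $c_0(Z)$ from $K$ fresh samples each, and let $\xi\in\{\pm1\}$ be the sign of the estimated difference. For reals $d,\hat d$ we have $|d|-d\operatorname{sign}\hat d\le2|\hat d-d|$. Thus
$$\mathbb E|c_q-c_0|\le\mathbb E[\xi(c_q-c_0)]+2/\sqrt K. \tag{3}$$

For a list $w$ of $j$ tokens, let $V(w)$ be the average of $c(w,v)$ over $(k-j)$-subsets $v$ of $\{T_1,\dots,T_r\}$. Define
$$V_j=V(\tilde T_1,\dots,\tilde T_j),\qquad D_j(\tau)=V(\tilde T_1,\dots,\tilde T_{j-1},\tau)-V_{j-1}.$$
Then $V_j-V_{j-1}=D_j(\tilde T_j)$, and
$$\mathbb E[\xi(c_q-c_0)]=\mathbb E[\xi(V_k-V_0)]=\sum_{j=1}^k\mathbb E[\xi D_j(\tilde T_j)]. \tag{4}$$
Put $x_j=\mathbb ED_j(\tilde T_j)^2$ and $Q=\sum_jx_j$.

**I: Replacing a completed token by a visible one.** Let $\psi$ be one of $\xi D_j$, $V_{j-1}D_j$ and $D_j^2$.

Given $(Z,\pi_{t+j})$, the remaining ingredients of $\psi$ are $r$, $\xi$, the order of $Z$ and the earlier completed tokens. They are independent of the symbols $X_{\pi_{t+j}}$ and $\tilde X_j$, and can be sampled from $Z$ and $q(Z)$. Estimate each average in $\psi$ independently from $K$ samples. This gives an unbiased estimate in $[-1,1]$ with variance at most $C/K$, computed with $\mathrm{poly}(K,A,\Gamma)$ gates.

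Since $\delta\le\Lambda$ and $1/K\le\Lambda$, Lemmas 2 and 3 yield
$$|\mathbb E\psi(\tilde T_j)-\mathbb E\psi(T_{t+j})|\le C\sqrt{\Lambda\,\mathbb E\psi(T_{t+j})^2}+C\Lambda, \tag{5}$$
$$|\mathbb E\psi(T_{t+j})-\mathbb E\psi(T_{r+1})|\le C\sqrt{\Lambda\big(\mathbb E\psi(T_{t+j})^2+\mathbb E\psi(T_{r+1})^2\big)}. \tag{6}$$

First take $\psi=D_j^2$, so that $\psi^2\le D_j^2$. Write $y=\mathbb ED_j(T_{t+j})^2$ and $v=\mathbb ED_j(T_{r+1})^2$. By the AM–GM inequality, (5) gives $y\le2x_j+C\Lambda$, and (6) gives $v\le3y+C\Lambda$.

Next take $\psi=\omega_jD_j$, where $\omega_j$ is $\xi$ or $V_{j-1}$. Insert the bounds on $y$ and $v$ into (5) and (6), and sum over $j$:
$$\sum_{j=1}^k\big|\mathbb E[\omega_jD_j(\tilde T_j)]-\mathbb E[\omega_jD_j(T_{r+1})]\big|\le C\big(\sqrt{k\Lambda Q}+k\Lambda\big). \tag{7}$$

**II: Visible tokens.** Let $l=k-j+1$, and let $U_i$ be the average of $c(\tilde T_1,\dots,\tilde T_{j-1},\cdot)$ over $l$-subsets of $\{T_1,\dots,T_i\}$. Then $V_{j-1}=U_r$. Splitting the subsets according to whether they contain $T_{r+1}$ gives
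$$D_j(T_{r+1})=\frac{r+1}{l}\,(U_{r+1}-U_r).$$

Given $Z$, $\xi$ and the earlier completed tokens, the order of $Z$ is uniform. Proposition 2 therefore applies. It shows that
$$\mathbb E[\xi D_j(T_{r+1})]=0. \tag{8}$$
Reverse martingale increments are orthogonal, so it also gives
$$\mathbb E[V_{j-1}D_j(T_{r+1})]=-\frac1{m'}\sum_{i=t-m'}^{t-1}\frac{i+1}{l}\,\mathbb E(U_i-U_{i+1})^2\ge-\frac{t}{m'l}\,\mathbb E(U_{t-m'}-U_t)^2\ge-\frac1{m'}. \tag{9}$$

**III: Bounding $Q$.** Since $0\le V_j\le1$, equations (7) and (9) imply
$$1\ge\mathbb EV_k^2-\mathbb EV_0^2=Q+2\sum_j\mathbb E[V_{j-1}D_j(\tilde T_j)]\ge Q-C\big(\sqrt{k\Lambda Q}+k\Lambda\big).$$
As $k\Lambda\le1$, we conclude that $Q\le C$. By (7) and (8), the quantity in (4) is then at most $C\sqrt{k\Lambda}$. Combining this with (2) and (3) proves the lemma. ∎

### B.3 Proof of Theorem 1

Given $J$, let $\theta^*(w)=c((i_1,w_1),\dots,(i_k,w_k))$. For $f\in[0,1]$, the loss $|f-Y|=Y+(1-2Y)f$ is affine in $f$. The pair $(Z,J)$ has the law of $(Z,(\pi_{t+1},\dots,\pi_{t+k}))$, and $J$ is independent of $Y$ given $Z$. By Lemma 1,
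$$\mathbb E_J\,\mathcal R(f_{\theta^*})=\mathbb E|c_q(Z)-Y|\le\mathbb E|\bar c(X)-Y|+C\sqrt{k\Lambda}=\mathcal R(c)+C\sqrt{k\Lambda}.$$

Given $J$, the examples $(Z_l,Y_l)$ are i.i.d. Symmetrization bounds the expected excess risk of $\hat f$ over $f_{\theta^*}$ by
$$2\,\mathbb E\sup_\theta\frac1n\sum_l\sigma_l\big(Y_l+(1-2Y_l)f_\theta(Z_l)\big)=2\,\mathfrak R_n(q).\qquad∎$$

## C Proof of Sharpness

**Part 1.** Since $K$ is even and $D<K$, there are $D$ edge-disjoint perfect matchings of $[K]$. Each token has one bit for each matching. Independently for every edge, give its two endpoints uniform bits whose sum modulo $2$ is $Y$.

Fix a mask. If it contains no edge, then $Z$ is independent of $Y$, and so are the predictions. If it contains an edge, then $Z$ determines $Y$. The Bayes predictor then knows every hidden bit whose partner is visible, and is uniform on the other bits of each hidden token. The known bits belong to distinct edges, so they are uniform and jointly independent of $Y$. The predictions are a function of these bits.

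Let $c$ read $Y$ from an edge among its $k$ tokens, and output $1/2$ if there is none. The number $E$ of such edges has mean $\binom k2p$, where $p=D/(K-1)$. Two pairs of sampled positions sharing one position are both edges with probability $p(D-1)/(K-2)\le p^2$. Two disjoint pairs are both edges with probability at most $pD/(K-3)$. Therefore
$$\operatorname{Var}E\le\mathbb EE+\frac{2(\mathbb EE)^2}{K-3}.$$
Chebyshev's inequality and $\mathcal R(c)=\frac12\Pr(E=0)$ give the claim.

**Part 2.** Given $Y$, let the tokens be independent and equal to $Y$ with probability $(1+\gamma)/2$. Hoeffding's inequality bounds the error of the majority of $k$ tokens. The uniform predictor has $b=0$. Its loss exceeds that of a predictor told $Y$ by $\mathrm{KL}(\mathrm{Ber}(\frac{1+\gamma}2)\,\|\,\mathrm{Ber}(\frac12))\le\gamma^2$. ∎

## D Proof of Label Complexity Bound

**Roadmap.** If the Rademacher complexity is large, completed tokens identify their source among $n$ inputs. If $\delta^+$ is small, true hidden tokens do so too. We then turn this ability into a family of hard tasks.

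### D.1 From completed tokens to true tokens

**Lemma 4.** *Let $\phi\in[0,1]$ be computed from $z$, $q(z)$, a list of $k$ tokens and an independent seed, using $\mathrm{poly}(K,A,n)$ gates. Then*
$$\mathbb E\phi(Z,\tilde T_1,\dots,\tilde T_k)\le2\,\mathbb E\phi(Z,T_{t+1},\dots,T_{t+k})+2k\delta^++8/K.$$

*Proof.* Fix the seed of $\phi$. For a list $w$ of at most $k$ hidden tokens, let $P(w)\in[1/2,1]$ be the mean of $1-\phi/2$ when $w$ is extended by completed tokens at uniform unused hidden positions. Put $P_j=P(T_{t+1},\dots,T_{t+j})$.

Given $t+k$ visible tokens, split off a uniform $t$-set $z$ and a uniform list $w$ of $j-1$ other tokens. Predict with
$$q_j(a\mid z,w,i)\propto q(a\mid z,i)\,P(w,(i,a)).$$
By exchangeability, $z$, $w$ and the target token have the joint law of $Z$, $(T_{t+1},\dots,T_{t+j-1})$ and $T_{t+j}$. The normalizer averages over $i$ to $P(w)$. Jensen's inequality shows that $q_j$ improves on $\mathcal L_t(q)$ by at least $\mathbb E\log P_j-\mathbb E\log P_{j-1}$.

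Replace each value of $P$ by an average of $K^4$ samples. This makes $q_j$ an extension. Since $\log$ is $2$-Lipschitz on $[1/2,1]$, the expected loss changes by at most $4/K^2$. Summing over $j$,
$$k\delta^++\frac4K\ge\mathbb E\log P_k-\mathbb E\log P_0\ge-\mathbb E\phi(Z,T_{t+1},\dots,T_{t+k})+\frac12\,\mathbb E\phi(Z,\tilde T_1,\dots,\tilde T_k).$$
The last step uses $-u\le\log(1-u/2)\le-u/2$ on $[0,1]$. ∎

### D.2 Proof of Theorem 3

**I: A retrieval test.** Given $J$ and independent masked inputs $Z_2,\dots,Z_n$, define, with $0/0=0$,
$$\phi(z,w)=\frac{\mu_z(w)}{\mu_z(w)+\sum_{l\ge2}\mu_{Z_l}(w)}.$$
Write $S(w)=\sum_l\mu_{Z_l}(w)$, so that $\sum_wS(w)=n$. By Jensen and Cauchy–Schwarz,
$$(2\mathfrak R_n)^2\le\frac1{n^2}\,\mathbb E\Big(\sum_w\sqrt{\textstyle\sum_l\mu_{Z_l}(w)^2}\Big)^2\le\frac1n\,\mathbb E\sum_{l,w}\frac{\mu_{Z_l}(w)^2}{S(w)}=\mathbb E\,\phi(Z,\tilde X),$$
where $\tilde X\sim\mu_Z$.

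To apply Lemma 4, we must compute $\phi$ without further calls to $q$. For each of the $n-1$ reference inputs, draw $n+K$ independent uniform masks and store them, with their predictions, as constants. Given $J$, use the first mask that avoids $J$, and output $0$ if some input has none. By (1), a mask meets $J$ with probability at most $kt/K\le1/2$. The simulation therefore fails with probability at most $n2^{-n-K}\le1/K$. Lemma 4 gives
$$4\mathfrak R_n^2\le2\,\mathbb E\phi(Z,X_J)+2k\delta^++9/K.$$

By (1), $9/K\le2\varepsilon^2$. It remains to prove $\mathbb E\phi(Z,X_J)<\gamma$, where $\gamma=\varepsilon^2$.

Suppose otherwise, and fix $J$ for which the conditional expectation is at least $\gamma$. For $w\in\Sigma^k$, let $a_w(x)=\mathbb E[\phi(Z,w)\mid X=x]$, averaging over the mask and the reference inputs. Symmetry among the $n$ inputs and the choice of $J$ give
$$\mathbb E\,a_w(X)\le\frac1n\quad\text{for all }w,\qquad\mathbb E\max_wa_w(X)\ge\gamma. \tag{10}$$

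**II: A random task.** Add a null index $0$ with $a_0\equiv\gamma/2$. Put $\zeta=\gamma/120$ and $\beta=(4/\gamma)\log(A^k/\zeta)$. Using one shared family of Gumbel variables, define
$$\kappa(x)=\arg\max_w\,(\beta a_w(x)+G_w).$$
For fixed $x$, its law is $p_x(w)\propto e^{\beta a_w(x)}$. Call $x$ *active* if $\kappa(x)\ne0$ and $a_{\kappa(x)}(x)\ge\gamma/4$.

Comparison with the null index shows that, for every $x$,
$$\Pr(\kappa(x)\ne0\text{ and }x\text{ is inactive})\le A^ke^{-\beta\gamma/4}=\zeta. \tag{11}$$
If $\max_wa_w(x)\ge3\gamma/4$, then also $\Pr(\kappa(x)=0)\le\zeta$. By (10), such inputs have mass at least $\gamma/4$. Hence $X$ is active with probability at least $(1-2\zeta)\gamma/4\ge\gamma/5$.

Draw independent uniform bits $y_w$ for $w\in\Sigma^k$, and set $y_0=0$. Label an active input by $y_{\kappa(x)}$ and every other input by $0$.

**III: The task is hard to learn.** The active inputs with $\kappa(x)=w$ lie in $\{a_w\ge\gamma/4\}$. By (10) and Markov's inequality, this set has mass at most $4/(\gamma n)$.

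Since $n_0\le\gamma n/8$, the labeled sample misses the cell of an active test input with probability at least $1/2$. Its label is then an independent uniform bit. Every learner therefore has expected error at least $\gamma/20$.

**IV: The task is readable from $k'$ tokens.** Let $B=\lceil\beta^2/\zeta^2\rceil$. By (1), $k'\ge k+tB$, so $k'$ random tokens include $tB$ uniform tokens outside $J$.

These suffice to simulate $B$ independent masks. Draw $B$ independent uniform $t$-subsets of $[K]\setminus J$ and map their union, in order, to the observed positions. This amounts to applying an independent uniform permutation, which preserves their joint law.

Let $\hat a_w$ be the resulting empirical estimate of $a_w(x)$, with $\hat a_0=a_0$, and let $\hat p(w)\propto e^{\beta\hat a_w}$. By unbiasedness, Jensen's inequality and Hoeffding's lemma,
$$\mathbb E\,\mathrm{KL}(p_x\|\hat p)=\mathbb E\log\sum_wp_x(w)\,e^{\beta(\hat a_w-a_w(x))}\le\frac{\beta^2}{8B}.$$

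Let $\hat\kappa=\arg\max_w(\beta\hat a_w+G_w)$. Pinsker's inequality and Proposition 3 give $\Pr(\hat\kappa\ne\kappa(x))\le\beta/(2\sqrt B)\le\zeta$. By (11), the randomized $k'$-token classifier that outputs $y_{\hat\kappa}$ has expected error at most $2\zeta=\gamma/60$.

Averaged over the random task, every learner thus has excess error at least $\gamma/20-\gamma/60=\gamma/30$. This contradicts $\mathfrak M(n_0,k')<\varepsilon^2/30$. ∎

## E Proof of Generalization for Empirical Risk Minimization

Put $t_j=t$ in part 1 and $t_j=jk$ in part 2. Let $\ell_j$ be the infimum of $\mathcal L_{t_j}$ over predictors of size at most $3js$. The uniform predictor shows that $0\le\ell_j\le\log A$.

**Generalization of the pre-training task.** A concept class with $d$ real parameters, evaluated by $M$ arithmetic operations and comparisons, has VC dimension $O(dM)$ [11]. There are $M^{O(M)}$ wirings of a circuit of size $M$, and monotone transformations do not increase pseudo-dimension. Our loss class therefore has pseudo-dimension $O((Hs)^2)$.

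Its values lie in $[0,\log(A/\alpha)]$. The standard uniform convergence bound gives expected uniform deviation at most $CHs\log(A/\alpha)/\sqrt N$. This is at most $\alpha$ for $N$ as in the theorem. Mixing with the uniform distribution adds at most $-\log(1-\alpha)\le2\alpha$ to the loss. Hence
$$\mathbb E[\mathcal L_{t_j}(\hat q)\mid j]\le\ell_j+5\alpha .$$

**Bounding the extension gap.** Mixing takes at most $s$ gates, so every $2s$-extension of $\hat q$ has size at most $3(j+1)s$. Let $\delta^*$ denote $\delta(\hat q)$ in part 1 and $\delta^+(\hat q)$ in part 2. Then $\delta^*\le\mathcal L_{t_j}(\hat q)-\ell_{j+1}$. Averaging over $j$ telescopes:
$$\mathbb E\,\delta^*\le5\alpha+\frac{\ell_H-\ell_{2H}}{H}\le\frac{6\varepsilon^2}{k}.$$

In both parts $m\ge kH$. Since $b\le\log A$, it follows that $(k^2b+k)/m\le3\varepsilon^2$. Theorem 1 and Jensen's inequality prove part 1. For part 2, use $\delta\le\delta^+$ in Theorem 1, and note that Theorem 3 gives $\mathbb E\,\mathfrak R_n(\hat q)\le C\varepsilon$. ∎
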